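# Sample Complexity Bounds the Number of Additive Statistics Needed by ABC Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

ABC reinforcement learning accepts a simulator when a summary of its rollouts is close to that of the data. We ask how small this summary can be, for regular episodic simulator classes with $d$ parameters and $N$ trajectories from a policy that tries every action. We show that $k$ feature averages, with a threshold of order at least $1/N$, recover the posterior asymptotically only if $k\ge\Gamma/(45\ln 2d)$. Here $\Gamma$ is the asymptotic sample complexity of learning the environment uniformly over policies, which can be of order $d^2$. Multi-armed bandits attain the bound up to a constant. Under the same conditions, the mean utility recovers the posterior only if all policies are equally good. For arbitrary summaries, keeping the known Lipschitz error bound finite costs at least order $N^{\Gamma/(90\ln 2d)}$ simulations on an open set of environments. The main tool is a Kiefer–Wolfowitz theorem with the supremum inside the expectation.

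## 1 Introduction

Approximate Bayesian Computation (ABC) makes Bayesian reinforcement learning possible when the candidate environments are only available as simulators (Dimitrakakis and Tziortziotis, 2013). The user must choose the statistic by which simulated and real histories are compared. Dimitrakakis and Tziortziotis bound the error of the resulting posterior when the log-likelihood is Lipschitz in this statistic. Their experiments use a single number, the mean utility, and they suggest feature expectations as a route towards sufficiency. The question is how many features that route requires.

The classical lower bound is one statistic per parameter. Familiar bandit problems suggest another answer. A $d$-armed bandit is summarised by about $2d$ counts and sums, and its sample complexity is roughly $d$. A linear bandit is summarised by about $d^2/2$ numbers, and its sample complexity is roughly $d^2$.

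We show that one direction of this coincidence holds in every regular episodic problem, including partially observable ones. Up to a logarithm, an asymptotically exact set of feature averages is at least as large as the sample complexity. The same quantity appears in the exponent of the simulation cost whenever the Lipschitz guarantee is used.

### 1.1 The setting

An agent interacts with an environment $\mu_\theta$ in episodes of bounded length. There are finitely many actions, and observations may be continuous. Each episode yields a trajectory $\tau$ with utility $U(\tau)\in[0,U_{\max}]$. A policy $\pi$ may be randomised and history-dependent, and $P_\theta^\pi$ denotes the resulting law of $\tau$.

The history $h=(\tau_1,\dots,\tau_N)$ consists of independent trajectories from a policy $\pi_0$ whose action probabilities are bounded away from zero. The uniform policy of the original experiments is an example. We write $P_\theta=P_\theta^{\pi_0}$, with density $p_\theta$ and $\ell_\theta=\ln p_\theta$, and use $P_\theta$ and $p_\theta$ for histories as well. Any other policy has density $w_\pi p_\theta$. The importance weight $w_\pi$ does not depend on $\theta$, and it is bounded uniformly in $\pi$. The Fisher information of a policy is
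$$J_\theta^\pi\triangleq\mathbb E_\theta^\pi\big[\nabla\ell_\theta\nabla\ell_\theta^\top\big],\qquad J_\theta\triangleq J_\theta^{\pi_0}.$$
Since policies can be mixed, these matrices form a convex set for each $\theta$.

The following regularity conditions are in force throughout.

**Assumption 1.1.** The prior $\xi$ has a continuous positive density on a compact convex set $\Theta\subset\mathbb R^d$ with non-empty interior. The model extends to a compact convex set $\Theta'$ containing $\Theta$ in its interior. On $\Theta'$, it is identifiable, $p_\theta>0$, $J_\theta$ is positive definite, and $\ell_\theta$ is three times continuously differentiable. The derivatives of orders one to three are bounded by a function $G(\tau)$ with $\int(1+G)^j\sup_\theta p_\theta<\infty$ for all $j$.

To measure the difficulty of the problem, consider a learner that knows the likelihoods, chooses its own policies adaptively for $N$ episodes, and returns $\hat\theta\in\Theta'$. With $D$ the KL divergence, the *sample complexity* is
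$$\Gamma\triangleq\limsup_{N\to\infty}\;N\inf_{\text{learners}}\,\sup_{\theta\in\Theta}\,\mathbb E_\theta\sup_\pi D\big(P_\theta^\pi\,\big\|\,P_{\hat\theta}^\pi\big).\tag{1.1}$$
By Pinsker's inequality, planning in the learned model gives expected suboptimality at most $U_{\max}\sqrt{(2\Gamma+o(1))/N}$. Hence lower bounds for finding a good policy are also lower bounds on $\Gamma$.

### 1.2 Related work and our contribution

The cost of ABC grows quickly with the dimension of the statistic (Barber et al., 2015; Prangle, 2015). Fearnhead and Prangle (2012) and Li and Fearnhead (2018) show that $d$ statistics suffice for point estimation, but these depend on the posterior mean or on the unknown parameter. Hayashi and Tan (2018) and Bansal et al. (2026) measure a summary in nats, and obtain $\frac d2\ln N$ to leading order in regular models. Likelihood-free reinforcement learning has recently been revisited by Masini et al. (2026). To our knowledge, none of this work relates the size of a statistic to the difficulty of a control problem.

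It is classical that sequential experiments tend to produce curved exponential families, whose sufficient statistics outnumber their parameters (Efron, 1975; Küchler and Sørensen, 1997). Our first step turns this into a lower bound for ABC: at least $d+r$ features are needed, where $r$ counts the independent ways in which a policy can change the Fisher information.

Our main step is to prove that $d+r\ge\Gamma/(45\ln2d)$. This is a question of optimal design. The theorem of Kiefer and Wolfowitz (1960) controls the expected error for each fixed policy, whereas (1.1) asks for the expected error of the worst policy. The closest work is on Gaussian-width designs for linear bandits (Katz-Samuels et al., 2020; Wagenmaker et al., 2021). The general bounds there pay an extra factor of either $d$ or the logarithm of the number of actions. In terms of dimensions alone, that argument gives $\Gamma=O(d^2)$, and so only $k=\Omega(\sqrt\Gamma)$. We improve this to $\Omega(\Gamma/\ln2d)$, which is optimal. The proof combines a matrix version of the change of density of Lewis (1978) with the iterated non-commutative Khintchine inequality (Haagerup and Pisier, 1993; Bandeira et al., 2025).

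Section 2 bounds the number of features and of simulations in terms of $r$. Section 3 relates $r$ to the sample complexity. Section 4 gives matching examples, and Section 5 discusses the scope of the results. Proofs are in the appendix.

## 2 Statistics for Approximate Bayesian Computation

Given a statistic $f$ and a threshold $\epsilon$, ABC draws $\theta\sim\xi$ and simulates a history $z$ of $N$ trajectories under $\pi_0$. It accepts $\theta$ if $z$ lies in
$$A_h\triangleq\{z:\|f(z)-f(h)\|\le\epsilon\}.$$
Accepted samples have law $\xi_\epsilon(\cdot\mid h)$. If $\phi=\int P_\theta\,d\xi(\theta)$ is the marginal law of a history, then each accepted sample takes $1/\phi(A_h)$ simulations on average.

**Definition 2.1.** ABC is *asymptotically exact* if the total variation distance between $\xi_{\epsilon_N}(\cdot\mid h)$ and the posterior $\xi(\cdot\mid h)$ tends to zero in probability, for $h\sim\phi$ and $N\to\infty$.

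Any KL guarantee that tends to zero implies this property.

### 2.1 The control dimension

**Definition 2.2.** Let $r(\theta)$ be the dimension of the span of $\{J_\theta^\pi-J_\theta:\pi\text{ a policy}\}$. The *control dimension* is $r\triangleq\max_{\theta\in\Theta}r(\theta)$.

We have $0\le r\le d(d+1)/2$. Since linear independence is an open condition, the interior points with $r(\theta)=r$ form a non-empty open set $\Theta_r$.

The log-likelihood ratios do not depend on the policy, yet the likelihood must be normalised under every policy. This has the following consequence.

**Lemma 2.1.** *The constant $1$ and the first and second partial derivatives of $\ell_\theta$ span a space $V_\theta$ of dimension at least $1+d+r(\theta)$, modulo null sets.*

### 2.2 Additive statistics

A statistic is *additive with $k$ features* if $f(h)=\frac1N\sum_iF(\tau_i)$, where $F$ is a fixed map into $\mathbb R^k$ that is square-integrable under every $P_\theta$. The norm on $\mathbb R^k$ is arbitrary but fixed. Discounted feature expectations and moments of the utility are of this form.

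**Theorem 2.1.** *Let $f$ be additive with $k$ features, and let $\liminf N\epsilon_N>0$. If ABC is asymptotically exact, then $k\ge d+r$.*

No Lipschitz assumption is made here, so the theorem limits any future analysis of these statistics.

Some condition on the threshold is needed. If there are finitely many possible trajectories, one feature with rationally independent values encodes all their counts, and $\epsilon=0$ is exact. For lattice-valued features the condition can be dropped, as all thresholds below a constant multiple of $1/N$ accept the same histories.

**Corollary 2.1.** *Under the hypotheses of Theorem 2.1, suppose that ABC is asymptotically exact, that $k\le d$, and that the utility is one of the features. Then in each environment of the class, all policies have the same expected utility.*

In particular, matching mean utilities is asymptotically exact only when the choice of policy is irrelevant.

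### 2.3 Arbitrary statistics

Dimitrakakis and Tziortziotis assume that
$$|\ln p_\theta(z)-\ln p_\theta(h)|\le L\,\|f(z)-f(h)\|\quad\text{for all }\theta\in\Theta\text{ and all histories }z,h,\tag{2.1}$$
with the single constant $L$ that their proof requires. They conclude that $D(\xi(\cdot\mid h)\,\|\,\xi_\epsilon(\cdot\mid h))\le\ln|A_h|+2L\epsilon$. We only ask that the second term stay bounded, so the next result would survive the removal of the first.

**Theorem 2.2.** *Let $f_N$ be any statistics, with values in any normed spaces, that satisfy (2.1) with constants $L_N$. Suppose that $\sup_NL_N\epsilon_N<\infty$. Then for every $\theta\in\Theta_r$ and $h\sim P_\theta$,*
$$\phi(A_h)=O_P\big(N^{-d-r/2}\big).$$

## 3 Control dimension and sample complexity

We now show that a problem with small control dimension cannot be hard to learn. The core is a non-asymptotic statement about matrices.

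**Theorem 3.1.** *Let $\mathcal J$ be a compact convex set of positive semidefinite $d\times d$ matrices, whose span has dimension $\rho$, and let $J_0\in\mathcal J$ be positive definite. There is $J_*\in\mathcal J$ such that, for $\bar J=(J_0+J_*)/2$ and $Z\sim\mathcal N(0,\bar J^{-1})$,*
$$\mathbb E\max_{J\in\mathcal J}Z^\top JZ\le15\,(d+2\rho)\ln2d.$$

The two dimensions are added rather than multiplied, and the number of extreme points of $\mathcal J$ plays no role. The proof finds a matrix $X$ of trace $d+2\rho$ such that, after whitening, $Z^\top JZ$ exceeds $\operatorname{tr}(XJ)$ by at most a logarithmic factor, simultaneously for all $J\in\mathcal J$.

A learner can first locate $\theta$ roughly and then use this design, which gives the following.

**Theorem 3.2.** *Under Assumption 1.1, $\Gamma\le45\,(d+r)\ln2d$.*

Combining this with Section 2 gives our main result.

**Corollary 3.1.** *Under the hypotheses of Theorem 2.1, asymptotically exact ABC needs*
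$$k\ge\frac{\Gamma}{45\ln2d}$$
*features. Under those of Theorem 2.2, the expected number of simulations per accepted sample is, in probability, at least of order $N^{\Gamma/(90\ln2d)}$ for every $\theta\in\Theta_r$.*

## 4 Examples

We use two domains to show that the bounds are tight. In both, episodes have one step, $\Theta=[-1,1]^d$, and $\pi_0$ is uniform.

### 4.1 Domains

**Logistic bandit.** Fix $0\le r\le d(d+1)/2$. Let $v_0=0$, and let $v_1,\dots,v_r$ be distinct vectors of the form $e_i$ or $e_i+e_j$ with $i<j$. Action $a\in\{0,\dots,r\}$ reveals independent coins $x_1,\dots,x_d,y$, with log-odds $\theta_1,\dots,\theta_d,\langle v_a,\theta\rangle$. The reward is $y$.

**Block linear bandit.** Let $d=nm$, and split $\theta$ into blocks $\theta_1,\dots,\theta_n\in\mathbb R^m$. An action consists of a block $j$ and a sign vector $u\in\{\pm1\}^m$. It reveals $y\sim\mathcal N(\langle u,\theta_j\rangle,1)$, and the reward is $\mathbb I\{y>0\}$.

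### 4.2 Results

**Proposition 4.1.** *The logistic bandit has control dimension $r$. It has an additive statistic with $d+r$ integer features that satisfies (2.1). At $\epsilon=0$, ABC with this statistic is exact, and $1/\phi(A_h)=O_P(N^{d+r/2})$ for $h\sim\phi$.*

Thus Theorems 2.1 and 2.2 are attained for every possible pair $(d,r)$.

**Proposition 4.2.** *In the block linear bandit, ABC is asymptotically exact with $d+r\le2dm$ features and $\epsilon_N=1/N$. Moreover, $\Gamma\ge c\,d\,(m+\ln n)$ for a universal constant $c>0$.*

The case $m=1$ is the $d$-armed bandit. Here $2d-1$ features suffice and $\Gamma$ is of order $d\ln2d$, so the feature bound of Corollary 3.1 is tight up to a constant, logarithm included. As $m$ grows to $d$, the sample complexity grows to order $d^2$, and the bound stays tight up to the logarithm.

## 5 Conclusion

In regular episodic problems, control forces an asymptotically exact additive statistic to be large. It needs one feature per parameter, one more for each way in which policies change the information, and at least $\Gamma/(45\ln2d)$ in total. Utility statistics can therefore not replace system identification if the aim is the posterior.

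These bounds concern the posterior, and do not say that fewer features must give poor policies. Theorem 2.1 does not cover non-additive statistics such as the maximum likelihood estimate. Theorem 2.2 does cover them, but only for runs to which the Lipschitz guarantee applies. Finally, $\Gamma$ is an asymptotic constant, and we do not know whether Theorem 3.2 has a finite-sample counterpart for general classes.

## A Collected proofs

We use four published facts. In the first two, $\hat\theta$ is the maximum likelihood estimate over $\Theta'$.

**(F1)** Under Assumption 1.1, $\sqrt N(\hat\theta-\theta)$ converges to $\mathcal N(0,J_\theta^{-1})$ in law and with all moments, uniformly over $\theta\in\Theta$. For each $\theta$, it equals $N^{-1/2}J_\theta^{-1}\sum_i\nabla\ell_\theta(\tau_i)+o_P(1)$ (Ibragimov and Has'minskii, 1981, Ch. III). This also applies to data from any equal mixture of $\pi_0$ and another policy, since the mixture inherits the assumption.

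**(F2)** Write $\mathcal N_t=\mathcal N(t,J_t^{-1}/N)$. For interior $\theta$, the total variation distance between $\xi(\cdot\mid h)$ and $\mathcal N_{\hat\theta}$ tends to zero in $P_\theta$-probability (van der Vaart, 1998, Thm. 10.1). By bounded convergence, it also tends to zero in mean under $\phi$.

**(F3)** If a law on $\mathbb R^j$ is not supported on an affine hyperplane, then the sum of $N$ independent draws lies in any unit cube with probability at most $CN^{-j/2}$, where $C$ depends only on the law (Esseen, 1968).

**(F4)** For $d_1\times d_2$ matrices $B_i$ and independent standard normal $g_i$, we have $\mathbb E\|\sum_ig_iB_i\|\le\sqrt{2v\ln(d_1+d_2)}$, where $v=\max\{\|\sum_iB_iB_i^\top\|,\|\sum_iB_i^\top B_i\|\}$ and $\|\cdot\|$ is the operator norm (Tropp, 2015, Thm. 4.1.1).

All $P_\theta$ have the same null sets. We also use that a finite-dimensional space of functions, modulo null sets, is closed under pointwise limits.

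**Proof of Lemma 2.1.** Differentiating $\int w_\pi p_\theta=1$ twice gives, for every policy,
$$\mathbb E_\theta^\pi\nabla\ell_\theta=0,\qquad\mathbb E_\theta^\pi\nabla^2\ell_\theta=-J_\theta^\pi.\tag{A.1}$$
Consider the linear map that sends $v\in V_\theta$ to the function $\pi\mapsto\mathbb E_\theta^\pi v-\mathbb E_\theta^{\pi_0}v$. Its kernel contains $1$ and the $d$ first derivatives, which are linearly independent because $J_\theta$ is positive definite. Its image contains the entries of $\pi\mapsto J_\theta^\pi-J_\theta$, which span a space of dimension $r(\theta)$. Adding the two dimensions proves the claim. ∎

**Proof of Theorem 2.1.** By restricting to the affine hull of $F$, we may assume that $1,F_1,\dots,F_k$ are linearly independent. We show that every coordinate of $\nabla\ell_\theta$ lies in their span.

Partition $\mathbb R^k$ into cubes of side proportional to $\epsilon_N$ and diameter at most $\epsilon_N$. Each cube is within distance $\epsilon_N$ of at most $n_0$ cubes, where $n_0$ does not depend on $N$. Let $Q(h)$ be the cube containing $f(h)$. We identify a cube with the set of histories mapped into it, so that $Q(h)\subset A_h$.

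*Step 1: accepted histories have nearly the same estimate.* Draw $h\sim\phi$ and then $h'\sim\phi(\cdot\mid A_h)$, with estimates $\hat\theta$ and $\hat\theta'$. Then $\xi_\epsilon(\cdot\mid h)=\mathbb E[\xi(\cdot\mid h')\mid h]$. By the cell-counting argument of Stone (1977), the density of $h'$ with respect to $\phi$ is
$$\int\frac{\mathbb I\{h'\in A_h\}}{\phi(A_h)}\,d\phi(h)\le\int\frac{\mathbb I\{h'\in A_h\}}{\phi(Q(h))}\,d\phi(h)\le n_0.$$
Hence (F2) also holds for $h'$.

Let $\chi(t)=\exp\big(-\frac N2(t-\hat\theta)^\top J_{\hat\theta}(t-\hat\theta)\big)$ and $\Delta=\hat\theta-\hat\theta'$. Then $\int\chi\,d\mathcal N_{\hat\theta}=2^{-d/2}$, while
$$\int\chi\,d\mathcal N_{\hat\theta'}=\frac{\exp\big(-\frac N2\Delta^\top(J_{\hat\theta}^{-1}+J_{\hat\theta'}^{-1})^{-1}\Delta\big)}{\det(I+J_{\hat\theta'}^{-1}J_{\hat\theta})^{1/2}}\le2^{-d/2}e^{-cN|\Delta|^2}+o(1)$$
uniformly, for some $c>0$. Indeed, if $|\Delta|\le N^{-1/4}$ the determinant tends to $2^d$, and otherwise the numerator tends to zero. By asymptotic exactness and (F2), the expectations of the two integrals differ by $o(1)$. Therefore $\sqrt N\Delta\to0$ in probability.

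*Step 2: the cube predicts the estimate.* Draw $h''\sim\phi(\cdot\mid Q(h))$. Given $h$, its law is at most $\kappa=\phi(A_h)/\phi(Q(h))$ times that of $h'$. Summing over neighbouring cubes gives $\mathbb E\kappa\le n_0$. So for any $\eta,b>0$,
$$\mathbb P\big(\sqrt N|\hat\theta-\hat\theta''|>\eta\big)\le n_0/b+b\,\mathbb P\big(\sqrt N|\Delta|>\eta\big),$$
and the left side tends to zero. Since $h$ and $h''$ are independent given the cube, we can fix one value $t_N(Q)$ per cube so that $\sqrt N\big(\hat\theta-t_N(Q(h))\big)\to0$ in $\phi$-probability. Along a subsequence, this holds in $P_\theta$-probability for almost every $\theta$.

*Step 3: the score lies in the span.* Fix such a $\theta$, and let $s$ be a coordinate of $\nabla\ell_\theta$. By (F1), there are functions $u_N$ with
$$\textstyle\sum_is(\tau_i)=u_N(Q(h))+o_P(\sqrt N).\tag{A.2}$$
Suppose that $s\notin\operatorname{span}(1,F)$. Then (F3) applies to $(F,s)\in\mathbb R^{k+1}$.

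With probability at least $1/2$, the sum $Nf(h)$ lies in a ball of radius $O(\sqrt N)$ about its mean. This ball is covered by $O(N^{k/2})$ unit cubes. Each of them meets $O(1)$ of the dilated cubes $NQ$, because $N\epsilon_N$ is bounded below.

Now take the event that $Nf(h)$ lies in the ball and the error in (A.2) is at most $\eta\sqrt N$. On this event, $\sum_i(F,s)(\tau_i)$ is confined to $O\big(N^{k/2}(\eta\sqrt N+1)\big)$ unit cubes. By (F3), the event has probability $O(\eta)+o(1)$. For small $\eta$, this contradicts (A.2).

Thus the coordinates of $\nabla\ell_\theta$ lie in $\operatorname{span}(1,F)$ for almost every $\theta$, and by continuity for all $\theta\in\Theta$. Taking difference quotients, the same holds for the second derivatives at interior points. For $\theta\in\Theta_r$, Lemma 2.1 gives $1+k\ge1+d+r$. ∎

**Proof of Corollary 2.1.** By the previous proof, $\operatorname{span}(1,F)$ contains the $(d+1)$-dimensional space $\operatorname{span}(1,\nabla\ell_\theta)$. As $k\le d$, the two coincide. Hence $U$ is an affine function of $\nabla\ell_\theta$, and by (A.1) its expectation does not depend on the policy. ∎

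**Proof of Theorem 2.2.** Let $b=\sup_NL_N\epsilon_N$ and fix $\theta\in\Theta_r$. By (2.1), for all $z\in A_h$ and $t\in\Theta$,
$$\left|\ln\frac{p_t(z)}{p_\theta(z)}-\ln\frac{p_t(h)}{p_\theta(h)}\right|\le2b.\tag{A.3}$$
The span of $1$ and the functions $\ell_t-\ell_\theta$ either has infinite dimension or contains $V_\theta$. By Lemma 2.1, we can therefore choose $t_1,\dots,t_{d+r}$ such that the vector $(\ell_{t_j}-\ell_\theta)_j$ is not supported on an affine hyperplane. By (A.3), its sum over a history in $A_h$ lies in a cube of side $4b$. So (F3) gives $P_\theta(A_h)=O(N^{-(d+r)/2})$, uniformly in $h$.

Write $\lambda_t=p_t(h)/p_\theta(h)$. Using (A.3) again,
$$\phi(A_h)\le e^{2b}P_\theta(A_h)\int\lambda_t\,d\xi(t)=e^{2b}P_\theta(A_h)\,\frac{\int_B\lambda_t\,d\xi(t)}{\xi(B\mid h)},$$
where $B$ is the ball of radius $N^{-1/2}$ about $\theta$. The last integral has expectation $\xi(B)=O(N^{-d/2})$ under $P_\theta$. By (F1) and (F2), $1/\xi(B\mid h)=O_P(1)$. Multiplying these bounds gives the result. ∎

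**Proof of Theorem 3.1.**

*Step 1: a fixed point.* Let $\mathcal X$ be the compact convex set of symmetric matrices $X\succeq I$ with $\operatorname{tr}X=d+2\rho$. Given $(J_*,X)\in\mathcal J\times\mathcal X$, put $\bar J=(J_0+J_*)/2$ and $\tilde J=\bar J^{-1/2}J\bar J^{-1/2}$. Let $\mathcal B$ be the span of $\{\tilde J:J\in\mathcal J\}$.

The map $T(S)=(X^{-1}S+SX^{-1})/2$ is a bijection of the symmetric matrices, and
$$\langle S,S'\rangle_X\triangleq\operatorname{tr}(SX^{-1}S')=\operatorname{tr}(S\,T(S'))$$
is an inner product on them. Let $S_1,\dots,S_\rho$ be an orthonormal basis of $T^{-1}(\mathcal B)$. Applying Gram–Schmidt to the image of a fixed basis of $\operatorname{span}\mathcal J$ makes it continuous in $(J_*,X)$. Define
$$\Psi(J_*,X)=I+\sum_j\big(X^{-1/2}S_j^2X^{-1/2}+S_jX^{-1}S_j\big).$$
Each of the $2\rho$ summands is positive semidefinite with trace one, so $\Psi(J_*,X)\in\mathcal X$.

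The correspondence
$$(J_*,X)\mapsto\Big(\operatorname*{arg\,max}_{J\in\mathcal J}\operatorname{tr}(X\tilde J)\Big)\times\{\Psi(J_*,X)\}$$
has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point, which we use from now on. Since $\tilde J_*\preceq2I$,
$$\max_{J\in\mathcal J}\operatorname{tr}(X\tilde J)=\operatorname{tr}(X\tilde J_*)\le2(d+2\rho).\tag{A.4}$$

Put $R_j=X^{-1}S_j$ and $C_j=X^{-1/2}S_jX^{-1/2}$, so that $C_j$ is symmetric. Then
$$\sum_jR_jR_j^\top\preceq I,\qquad\sum_jC_j^2\preceq I,\qquad\big(\operatorname{tr}R_i^\top R_j\big)_{i,j}\preceq I.\tag{A.5}$$
The first two follow by multiplying $X=\Psi(J_*,X)$ on both sides by $X^{-1/2}$. For the third, let $S=\sum_j\alpha_jS_j$. Since $X\succeq I$, we have $\operatorname{tr}(SX^{-2}S)\le\operatorname{tr}(SX^{-1}S)=|\alpha|^2$.

*Step 2: one random matrix controls all of $\mathcal J$.* Write $Z=\bar J^{-1/2}g$ with $g$ standard normal, and let
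$$Y(g)=\sum_j\big(g^\top R_jg-\operatorname{tr}R_j\big)C_j.$$
Expanding $T^{-1}(\tilde J)$ in the orthonormal basis gives $\tilde J=\sum_j\operatorname{tr}(S_j\tilde J)\,T(S_j)$. As $T(S_j)$ is the symmetric part of $R_j$,
$$g^\top\tilde Jg-\operatorname{tr}\tilde J=\sum_j\operatorname{tr}(S_j\tilde J)\big(g^\top R_jg-\operatorname{tr}R_j\big)=\operatorname{tr}\big(X^{1/2}\tilde JX^{1/2}\,Y(g)\big).$$
Since $\tilde J\succeq0$ and $X\succeq I$, it follows that for every $J\in\mathcal J$,
$$Z^\top JZ\le\big(1+\|Y(g)\|\big)\operatorname{tr}(X\tilde J).\tag{A.6}$$

*Step 3: the norm of $Y$.* Let $g'$ be an independent copy of $g$. The vectors $(g\pm g')/\sqrt2$ are independent and standard normal, and $Y$ has mean zero. By Jensen's inequality,
$$\mathbb E\|Y(g)\|\le\mathbb E\Big\|Y\Big(\tfrac{g+g'}{\sqrt2}\Big)-Y\Big(\tfrac{g-g'}{\sqrt2}\Big)\Big\|\le2\,\mathbb E\Big\|\sum_j(g^\top R_jg')\,C_j\Big\|.$$
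Given $g'$, the last sum is a Gaussian series in $g$ with symmetric coefficients $B_a=\sum_j(R_jg')_aC_j$. These satisfy $\sum_aB_a^2=K^\top K$, where $K=\sum_j(R_jg')\otimes C_j$ has size $d^2\times d$. So (F4) gives
$$\mathbb E\|Y(g)\|\le2\sqrt{2\ln2d}\;\mathbb E\|K\|.$$

In turn, $K=\sum_ag'_aK_a$ with $K_a=\sum_j(R_je_a)\otimes C_j$. By (A.5),
$$\sum_aK_a^\top K_a=\sum_{i,j}\operatorname{tr}(R_i^\top R_j)\,C_iC_j\preceq\sum_jC_j^2\preceq I.$$
Also $\sum_aK_aK_a^\top=MM^\top$, where $M=\sum_j(R_j\otimes I)(I\otimes C_j)$. By Cauchy–Schwarz and (A.5),
$$\|M\|^2\le\Big\|\sum_jR_jR_j^\top\Big\|\,\Big\|\sum_jC_j^2\Big\|\le1.$$
A second use of (F4) gives $\mathbb E\|K\|\le\sqrt{2\ln(d^2+d)}\le2\sqrt{\ln2d}$. Hence $\mathbb E\|Y(g)\|\le4\sqrt2\ln2d$.

The theorem follows from (A.4) and (A.6), because $2(1+4\sqrt2\ln2d)\le15\ln2d$. ∎

**Proof of Theorem 3.2.** Fix any $\gamma>45(d+r)\ln2d$, and let $q_\theta(z)=\sup_\pi z^\top J_\theta^\pi z$. As the weights $w_\pi$ are uniformly bounded, $J_\theta^\pi$ is continuous in $\theta$ uniformly in $\pi$. For the same reason, Taylor's theorem gives, uniformly in $\theta,t\in\Theta'$,
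$$\sup_\pi D(P_\theta^\pi\,\|\,P_t^\pi)=\tfrac12q_\theta(t-\theta)+O(|t-\theta|^3).\tag{A.7}$$

For $t\in\Theta$, apply Theorem 3.1 to the closure of $\{J_t^\pi\}_\pi$, with $J_0=J_t$. Here $\rho\le r+1$, so $d+2\rho\le3(d+r)$. Approximating $J_*$ by the information of an actual policy, we obtain a policy $\bar\pi_t$, mixed equally with $\pi_0$, such that
$$\mathbb E\,q_\theta(Z)<\gamma,\qquad Z\sim\mathcal N\big(0,(J_\theta^{\bar\pi_t})^{-1}\big),$$
at $\theta=t$. By continuity, this holds for all $\theta\in\Theta$ in a ball about $t$. Choose finitely many of these balls such that the concentric balls of half the radius cover $\Theta$.

The learner runs $\pi_0$ for $\lfloor N/2\rfloor$ episodes and projects the maximum likelihood estimate onto $\Theta$. It selects a half-radius ball containing this point, with centre $t$. It then runs $\bar\pi_t$ for the remaining episodes, and returns the maximum likelihood estimate computed from those alone.

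By (F1), the full ball contains $\theta$ with probability $1-o(1)$, uniformly in $\theta$. In that case, (F1) and (A.7) bound the conditional risk by $\frac12\gamma/(N/2)+o(1/N)$. Otherwise the conditional risk is still $O(1/N)$, because there are only finitely many designs. Hence $\Gamma\le\gamma$. ∎

**Proof of Corollary 3.1.** Substitute Theorem 3.2 into Theorems 2.1 and 2.2, using $d+r/2\ge(d+r)/2$. ∎

**Proof of Proposition 4.1.** The information of action $a$ exceeds that of action $0$ by a positive multiple of $v_av_a^\top$. These $r$ matrices are linearly independent, so the control dimension is $r$. Let
$$F=\big(x+yv_a,\ \mathbb I\{a=1\},\dots,\mathbb I\{a=r\}\big).$$
With $\psi(t)=\ln(1+e^t)$,
$$\ell_\theta=\langle\theta,x+yv_a\rangle-\psi(\langle v_a,\theta\rangle)-\textstyle\sum_i\psi(\theta_i)-\ln(r+1).$$
This is affine in $F$, with coefficients bounded on $\Theta$. So (2.1) holds with $L_N=O(N)$, and $\epsilon=0$ is exact.

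The first $d$ coordinates of $Nf(h)$ are integers in $[0,2N]$. The others lie within $b\sqrt N$ of $N/(r+1)$, except with probability $O(b^{-2})$. This leaves $O(b^rN^{d+r/2})$ possible values. Therefore $\phi(A_h)\le\eta N^{-d-r/2}$ has probability $O(b^{-2}+b^r\eta)$. Taking $b$ large and then $\eta$ small proves the claim. ∎

**Proof of Proposition 4.2.** Action $(j,u)$ has information $uu^\top$ in block $j$. These matrices span the block-diagonal symmetric matrices with a constant diagonal in each block, and all have trace $m$. So $r=n-1+d(m-1)/2$, and $d+r\le2dm$.

For each block, take as features the products $yu_i$ and $u_iu_l$ with $i<l$, each multiplied by the indicator that this block was chosen. Add the indicators of blocks $2,\dots,n$. This gives $d+r$ features, and
$$\ell_\theta-\ell_0=y\langle u,\theta_j\rangle-\tfrac12\langle u,\theta_j\rangle^2$$
is affine in them, with coefficients polynomial in $\theta$. When $\epsilon_N=1/N$ and $z\in A_h$, the function $\theta\mapsto\ln[p_\theta(z)/p_\theta(h)]$ is therefore Lipschitz on $\Theta$, with a constant independent of $N$, $z$ and $h$. So is $\ln[P_\theta(A_h)/p_\theta(h)]$. Up to an additive constant, this is the log-density of the ABC posterior with respect to the posterior. Since the posterior concentrates, ABC is asymptotically exact.

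For the lower bound, the loss in (1.1) is $\frac12\max_j\|\hat\theta_j-\theta_j\|_1^2$. Draw $\theta\sim\mathcal N(0,\frac nNI)$. The event $\theta\notin\Theta$ contributes $o(1/N)$ to the Bayes risk of any learner, so it suffices to bound that risk.

Whatever the learner does, the posterior is Gaussian with independent blocks. If block $j$ was played $N_j$ times, the diagonal entries of its precision matrix equal $N/n+N_j$. At least half of the blocks have $N_j\le2N/n$, and in these every coordinate has posterior variance at least $n/(3N)$. The loss is convex and even, so the posterior risk is at least $\frac12\mathbb E\max_j\|Z_j\|_1^2$, where $Z$ has the centred posterior law.

A single such block gives
$$\mathbb E\|Z_j\|_1^2\ge\big(\mathbb E\|Z_j\|_1\big)^2\ge\frac2\pi\cdot\frac{dm}{3N}.$$
Averaging over sign vectors shows that each such block also has a $u$ with $\operatorname{Var}\langle u,Z_j\rangle\ge d/(3N)$. The maximum of these at least $n/2$ independent squared Gaussians has expectation at least a constant times $d\ln n/N$. Together, the two bounds give $\Gamma\ge c\,d\,(m+\ln n)$. ∎
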